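\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Sharp Failure Probabilities for Posterior-to-Prior Ratio Bounds under Bounded Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\textit{\textbf{Abstract}}}
\textit{Bounds on posterior-to-prior ratios express differential privacy as a limit on what an adversary can learn. S{\o}rensen et al.\ obtained such bounds for inclusion beliefs under bounded $(\eps,\delta)$-probabilistic differential privacy. For a sample of size $m$ from a population of size $n$, their general limit on the probability that the bounds fail is $(n-m)\delta$. We remove the dependence on the population. For the Gaussian mechanism with $\delta\le1/2$, we prove that the same bounds fail with probability at most $\delta$. This holds in every dimension, for finite and infinite populations, and for every prior, every value of the unknown record and every event concerning that record. Neither the limit $\delta$ nor the threshold $1/2$ can be improved. For arbitrary mechanisms, we show that the factor $n-m$ is unavoidable, but that it disappears when $\eps$ is replaced by any larger number in the bounds, with constants that are optimal under approximate differential privacy. Up to a second-order term, the Gaussian result extends to strongly log-concave mechanisms.}

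\section{Introduction}

A data holder who uses differential privacy \citep{dmns} has to choose its parameters and explain what they protect against. One way of doing so is to state how far a release can move the beliefs of a Bayesian adversary. Under pure differential privacy, the ratio of posterior to prior belief obeys deterministic bounds \citep{kazanreiter,bailie}. Under the relaxations used in practice, the bounds can fail, and they are informative only if the probability of failure is known to be small.

\citet{kazan} control this probability for unbounded differential privacy, where an adversary who knows all other records compares just two datasets. Under bounded differential privacy, the absence of the target means that somebody else is present, so the adversary faces a mixture of alternatives. \citet{source} derive ratio bounds for this case in their Theorem~4 and Corollary~2. They discard one bad region of outputs for each of the $N=n-m$ alternatives, which limits the failure probability by $N\delta$. For the Gaussian mechanism, they compute the mass of the discarded set exactly and observe in simulations that it is far above the true failure rate. They leave open the treatment of infinite populations, of inferences other than inclusion, and of failure probabilities for other mechanisms.

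Other work has related aims. \citet{kifer} give Bayesian semantics for R\'enyi, zero-concentrated and $f$-differential privacy, and \citet{saeidian} studies the pointwise leakage of the Gaussian mechanism for secrets with unbounded support. Both concern guarantees that survive post-processing, and we shall see that no such guarantee yields the sharp Gaussian limit. The closest methods are those of \citet{gopi}, who apply isoperimetry to the privacy loss between two datasets, and of \citet{gozlan}, who bound the upper tail of a convex log-likelihood ratio under Gaussian measure. The log-likelihood ratio of two mixtures is in general neither convex nor concave.

Our main result, Theorem~\ref{thm:gauss} with Corollary~\ref{cor:gauss}, is that a Gaussian mechanism satisfying $(\eps,\delta)$-probabilistic differential privacy with $\delta\le1/2$ violates the ratio bounds with probability at most $\delta$. In contrast, the exact expression of \citet{source} can be arbitrarily close to one. For arbitrary mechanisms, we show that their limit $N\delta$ is attained, and that widening the bounds from $\eps$ to $\eta>\eps$ replaces it by $2\delta/(1-e^{\eps-\eta})$. Their bounds for approximate differential privacy are already widened, and there we remove the factor $N$ at no cost. Our limits hold for arbitrary populations and priors, and they cover attribute inference and reconstruction as well as inclusion.

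Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:general} treats arbitrary mechanisms. Section~\ref{sec:gauss} proves the main result and its extension to log-concave mechanisms. Section~\ref{sec:rate} finds the rate at which the failure probability decays with $\delta$ for a fixed prior, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Notation and Preliminaries}\label{sec:prelim}

Throughout, $\eps>0$ and $\delta\in(0,1)$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\norm{\cdot}$ for the Euclidean norm. The symbols $Y$ and $Z$ denote a standard normal variable in $\R$ and in $\R^k$, respectively.

\begin{definition}\textbf{(Data-release mechanism)}\newline
Let $\mathcal D$ be a standard Borel space of records. A dataset is a set of $m$ records, and two datasets are neighbours if they differ by the replacement of one record. A data-release mechanism assigns to each dataset $x$ an output distribution $P_x$ on a measurable space $(\mathcal T,\mathscr F)$, depending measurably on the records.
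\end{definition}

The next two definitions are due to \citet{dkmmn} and, in this form, to \citet{meiser}.

\begin{definition}\textbf{(Approximate differential privacy)}\newline
A mechanism satisfies $(\eps,\delta)$-approximate differential privacy if $P_x(S)\le e^\eps P_{x'}(S)+\delta$ for all neighbours $x,x'$ and all $S\in\mathscr F$.
\end{definition}

\begin{definition}\textbf{(Probabilistic differential privacy)}\newline
A set $B\in\mathscr F$ is a bad region for $(x,x')$ if $e^{-\eps}P_{x'}(S)\le P_x(S)\le e^\eps P_{x'}(S)$ for all $S\in\mathscr F$ disjoint from $B$. A mechanism satisfies $(\eps,\delta)$-probabilistic differential privacy if every ordered pair of neighbours $(x,x')$ has a bad region $B$ with $P_x(B)\le\delta$.
\end{definition}

Splitting $S$ into $S\setminus B$ and $S\cap B$ shows that the probabilistic notion implies the approximate one with the same parameters.

\subsubsection*{Example: Calibrating the Gaussian mechanism}

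The Gaussian mechanism for a query $f$ with values in $\R^k$ has $P_x=\mathcal N(f(x),\sigma^2I_k)$. Let $s=\norm{f(x)-f(x')}/\sigma>0$. Under $P_x$, the privacy loss $\log(dP_x/dP_{x'})$ has distribution $\mathcal N(s^2/2,s^2)$. The smallest bad region is the set on which its absolute value exceeds $\eps$ \citep[Lemma~1]{source}, and this set has mass
\begin{equation}\label{eq:G}
G_s(\eps)\coloneqq\Phi\Big(\frac s2-\frac\eps s\Big)+\Phi\Big(-\frac s2-\frac\eps s\Big).
\end{equation}
The mechanism therefore satisfies $(\eps,\delta)$-probabilistic differential privacy exactly when $G_s(\eps)\le\delta$ for every $s>0$ arising from a pair of neighbours. The function $G_s(\eps)$ increases with $s$, because
\[
\partial_sG_s(\eps)=\Big(\frac\eps{s^2}+\frac12\Big)\phi\Big(\frac s2-\frac\eps s\Big)+\Big(\frac\eps{s^2}-\frac12\Big)\phi\Big(\frac s2+\frac\eps s\Big)
\]
and the first value of $\phi$ is the larger one.

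\section{Posterior-to-Prior Ratios for General Events}\label{sec:general}

\subsubsection*{Defining the failure probability}

We keep the all-but-one adversary of \citet{source}, who knows a set $x^-$ of $m-1$ records. The remaining record lies in a measurable set $\mathcal C\subset\mathcal D\setminus x^-$ of candidates. For $c\in\mathcal C$, we abbreviate $P_{x^-\cup\{c\}}$ to $P_c$ and $f(x^-\cup\{c\})$ to $f(c)$. Any two distinct candidates give neighbouring datasets.

The adversary has a prior $\pi$ on $\mathcal C$ and is interested in an event $E\subset\mathcal C$ with $\rho\coloneqq\pi(E)\in(0,1)$. A singleton $E$ describes inclusion, the set of records with a given attribute describes attribute inference, and a ball around a proposed record describes approximate reconstruction. The true record is some $r\in\mathcal C$, and we assume no relation between $r$ and $\pi$. We call the case $E=\{i\}$, $r=i$ the \emph{inclusion setting}.

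Let $\pi_1$ and $\pi_0$ be the prior conditioned on $E$ and on $E^c$, and define the mixtures
\[
Q_j\coloneqq\int P_c\,d\pi_j(c),\qquad j=0,1.
\]
Let $q_0,q_1$ be their densities with respect to any $\sigma$-finite measure dominating $Q_0$, $Q_1$ and $P_r$. By Bayes' rule, the posterior-to-prior ratio of $E$ at the output $t$ is
\[
\mathscr R(t)=\frac{q_1(t)}{\rho q_1(t)+(1-\rho)q_0(t)}.
\]
The ratio bounds at level $\eta>0$ are
\begin{equation}\label{eq:bounds}
\frac1{\rho+(1-\rho)e^{\eta}}\le\mathscr R(t)\le\frac1{\rho+(1-\rho)e^{-\eta}}.
\end{equation}
The upper bound is equivalent to $q_1\le e^\eta q_0$, and the lower bound to $q_0\le e^\eta q_1$. We also count an undefined posterior as a failure.

\begin{definition}\textbf{(Failure probability)}\newline
Let $U_\eta\coloneqq\{q_1>e^\eta q_0\}\cup\{q_0=q_1=0\}$ and $V_\eta\coloneqq\{q_0>e^\eta q_1\}$. The failure probability of \eqref{eq:bounds} is $F(\eta)\coloneqq P_r(U_\eta)+P_r(V_\eta)$.
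\end{definition}

In this notation, \citet{source} consider the inclusion setting with $|\mathcal C|=N+1$, and they prove $F(\eps)\le N\delta$ under $(\eps,\delta)$-probabilistic differential privacy.

\subsubsection*{Limits that do not depend on the population}

The factor $N$ comes from passing to bad regions first and to mixtures afterwards. We reverse the order. The two ingredients are standard: approximate differential privacy is preserved by mixing \citep[see][]{balle}, and it controls the tails of likelihood ratios \citep{ks,zhao,kazan}. In the rest of this section, we write
\[
a\coloneqq e^\eps,\qquad b\coloneqq e^\eta,\qquad u\coloneqq\frac{\delta}{b-a}\quad\text{for }\eta>\eps.
\]

\begin{theorem}\label{thm:general}
Suppose that the mechanism satisfies $(\eps,\delta)$-approximate or $(\eps,\delta)$-probabilistic differential privacy, and let $\eta>\eps$. For all $\mathcal C$, $\pi$, $E$ and $r$,
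\begin{equation}\label{eq:oneside}
\max\{P_r(U_\eta),P_r(V_\eta)\}\le\frac{\delta}{1-e^{\eps-\eta}},
\end{equation}
and hence
\begin{equation}\label{eq:twoside}
F(\eta)\le\frac{2\delta}{1-e^{\eps-\eta}}.
\end{equation}
In the inclusion setting,
\begin{equation}\label{eq:incl}
F(\eta)\le\frac{\delta(1+e^{-\eta})}{1-e^{\eps-\eta}}.
\end{equation}
\end{theorem}

\begin{proof}
We have $P_c(S)\le aP_{c'}(S)+\delta$ for all $c,c'\in\mathcal C$. Integration over $c$ and $c'$ gives the same inequality for each ordered pair among $Q_0$, $Q_1$ and $P_r$. Since $q_1\ge bq_0$ on $U_\eta$,
\[
bQ_0(U_\eta)\le Q_1(U_\eta)\le aQ_0(U_\eta)+\delta.
\]
Thus $Q_0(U_\eta)\le u$, and so $P_r(U_\eta)\le au+\delta=bu$. In the same way, $Q_1(V_\eta)\le u$ and $P_r(V_\eta)\le bu$. This proves \eqref{eq:oneside} and \eqref{eq:twoside}. In the inclusion setting $P_r=Q_1$, so $F(\eta)\le(b+1)u$, which is \eqref{eq:incl}.
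\end{proof}

\begin{corollary}\label{cor:adp}
Suppose that the mechanism satisfies $(\eps,\delta)$-approximate differential privacy. Let $\delta'\in(\delta,1]$ and $\eta=\log\big((\delta'e^\eps+\delta)/(\delta'-\delta)\big)$. Then $F(\eta)\le\delta'$ in the inclusion setting.
\end{corollary}

\begin{proof}
For this $\eta$, the right-hand side of \eqref{eq:incl} equals $\delta'$.
\end{proof}

Corollary~2 of \citet{source} has the same hypothesis and the same $\eta$, with the limit $N\delta'$.

\subsubsection*{Optimality of the limits}

We next show that the widening in Theorem~\ref{thm:general} is necessary and that its constants are the best possible.

\begin{theorem}\label{thm:optimal}
Let $\eta>\eps$.
\begin{enumerate}
\item[(i)] For every $N\ge1$, some mechanism satisfying $(\eps,\delta)$-probabilistic differential privacy has $F(\eps)=\min\{1,N\delta\}$ in the inclusion setting with the uniform prior on $N+1$ candidates.
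\item[(ii)] Under approximate differential privacy, the right-hand side of \eqref{eq:incl} cannot be decreased if it is at most $1$, and that of \eqref{eq:twoside} cannot be decreased if it is at most $2/3$.
\item[(iii)] If the right-hand side of \eqref{eq:oneside} is at most $1/2$, it cannot be decreased, even under probabilistic differential privacy in the inclusion setting with a uniform prior.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to construct finitely many distributions $P_c$ that satisfy the privacy condition pairwise. Indeed, every dataset of size $m$ from the population $x^-\cup\mathcal C$ contains a candidate, and the mechanism may sample from $P_c$ for the first such candidate in a fixed order.

(i) Let $\mathcal C=\{i\}\cup\{1,\dots,N\}$, where $i$ is a separate label, and let $w=\min\{\delta,1/N\}$. The output space consists of $N$ blocks of two points each, and one further point to which every candidate gives mass $1-Nw$. The masses on block $j$ are
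\[
\frac{w\,(a,1)}{1+a}\ \text{ under }P_i,\qquad
\frac{w\,(1,a^2)}{1+a^2}\ \text{ under }P_j,\qquad
\frac{w\,(1,a)}{1+a}\ \text{ under }P_l,\ l\notin\{i,j\}.
\]
Both $(1+a^2)/(1+a)$ and $a(1+a)/(1+a^2)$ lie in $(1,a)$, so the empty set is a bad region for any two alternatives $j,l$. Block $j$ is a bad region for $i$ and $j$, and it has mass $w\le\delta$ under both. In every block, $Q_0<P_i/a$ at the first point and $Q_0>aP_i$ at the second. Hence $F(\eps)=Nw$.

(ii) Take $b'>b$ and $u'=\delta/(b'-a)$, so that $u'<u$ and $b'u'<bu$. On three outputs, let
\begin{align*}
P_0&=(u',\ b'u',\ 1-(b'+1)u'),\\
P_1&=(b'u',\ u',\ 1-(b'+1)u'),\\
P_2&=(b'u',\ b'u',\ 1-2b'u').
\end{align*}
Approximate differential privacy requires $\sum_t(P_c(t)-aP_{c'}(t))_+\le\delta$ for all pairs $(c,c')$. Let $\pi$ be uniform on $\{0,1\}$ and $E=\{1\}$. Then \eqref{eq:bounds} fails at the first two outputs.

If $(b+1)u\le1$, use only $P_0$ and $P_1$. The sum equals $(b'-a)u'=\delta$ in both orders, and $r=1$ gives $F(\eta)=(b'+1)u'$.

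If $2bu\le2/3$, then $(2b'+1)u'\le1$, and we add $P_2$. The sum equals $\delta$ for $(2,0)$ and $(2,1)$. For $(0,2)$ and $(1,2)$, only the third output can contribute, and
\[
1-(b'+1)u'-a(1-2b'u')=\delta-(a-1)\big(1-(2b'+1)u'\big)\le\delta.
\]
Now $r=2$ gives $F(\eta)=2b'u'$. In both cases, let $b'\downarrow b$.

(iii) Put $\tau=1-a/b$, $\ell=\lfloor\tau N\rfloor+1\le N$ and $w=N\delta/\ell$. Then $w<\delta/\tau\le1/2$. Index the alternatives by $\mathbb Z_N$, and let $A_j=\{j+1,\dots,j+\ell\}\subset\mathbb Z_N$. On the output space $\mathbb Z_N\cup\{\circ,*\}$, define the point masses
\[
\begin{array}{c|cccc}
 & t\in A_j & t\in\mathbb Z_N\setminus A_j & \circ & *\\\hline
P_i & \delta/\ell & \delta/\ell & 0 & 1-w\\
P_j & 0 & \delta/(a\ell) & \delta/a & 1-w/a
\end{array}
\]
Since $w\le a/(a+1)$, we have $1\le(1-w/a)/(1-w)\le a$. Thus $A_j\cup\{\circ\}$ is a bad region for $i$ and $j$, with masses $\delta$ and $\delta/a$. For two alternatives, $A_j\cup A_l$ is a bad region of mass at most $\delta/a$ under either. At every $t\in\mathbb Z_N$,
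\[
Q_0(t)=\Big(1-\frac\ell N\Big)\frac{P_i(t)}a<\frac{P_i(t)}b.
\]
Hence $P_i(U_\eta)\ge w$, and $w\to\delta/\tau$ as $N\to\infty$.
\end{proof}

\section{The Exact Risk of Failure under the Gaussian Mechanism}\label{sec:gauss}

By Theorem~\ref{thm:optimal}(i), a limit on $F(\eps)$ that is free of $N$ must use more about the mechanism than its parameters $(\eps,\delta)$. For the Gaussian mechanism, let $\Delta>0$ satisfy $\norm{f(c)-f(c')}\le\Delta$ for all candidates, and put $\mu\coloneqq\Delta/\sigma$. The $\ell_2$-sensitivity of $f$ is one possible choice of $\Delta$. We study the log Bayes factor
\[
L\coloneqq\log(q_1/q_0),\qquad\text{for which}\qquad F(\eps)=P_r(|L|>\eps).
\]

\subsubsection*{The distribution of the log Bayes factor}

The first step applies to a wider class of mechanisms, which was studied by \citet{gopi}.

\begin{definition}\textbf{($\mu$-log-concave mechanism)}\newline
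A mechanism is $\mu$-log-concave if, after rescaling the output by a constant, each $P_c$ has a density $p_c=e^{-W_c}$ on a common convex set $K\subset\R^k$, where $W_c:K\to\R$ is jointly measurable in $c$ and $t$, the function $W_c(t)-\norm t^2/2$ is convex, and $W_c-W_{c'}$ is $\mu$-Lipschitz for all $c,c'\in\mathcal C$.
\end{definition}

Division of the output by $\sigma$ shows that the Gaussian mechanism is $\mu$-log-concave. So is its version conditioned to lie in a fixed convex set. The regularised exponential mechanism is a further example.

We use two published results.
\begin{enumerate}
\item[(A)] If a probability measure $P$ on $\R^k$ has a log-concave density with respect to the standard Gaussian measure, and $P(A)\ge\Phi(y)$, then the $s$-neighbourhood of $A$ has $P$-measure at least $\Phi(y+s)$ for all $s>0$. This is due to \citet{sudakov} and \citet{borell} in the Gaussian case and to \citet{bakry} in general; see also \citet{bobkov}.
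\item[(B)] If $H:\R^k\to\R$ is convex and $H(Z)$ is integrable, then $\Prob(H(Z)\le\E H(Z))\ge1/2$ \citep{kwapien}.
\end{enumerate}

\begin{lemma}\label{lem:quantile}
For a $\mu$-log-concave mechanism, the distribution of $L$ under $P_r$ is that of $g(Y)$ for a non-decreasing $\mu$-Lipschitz function $g:\R\to\R$. Its unique median is $g(0)$.
\end{lemma}

\begin{proof}
For $t,t'\in K$ and $c,c'\in\mathcal C$, the Lipschitz condition gives
\[
p_c(t)\,p_{c'}(t')\le e^{\mu\norm{t-t'}}p_c(t')\,p_{c'}(t).
\]
Taking $c'=r$ and integrating over $c$ shows that the positive densities $q_j=\int p_c\,d\pi_j$, being finite somewhere in $K$, are finite throughout $K$. Integrating instead against $\pi_1(dc)\pi_0(dc')$ gives $q_1(t)q_0(t')\le e^{\mu\norm{t-t'}}q_1(t')q_0(t)$. Thus $L$ is $\mu$-Lipschitz on $K$.

Define $g(y)=\inf\{v:P_r(L\le v)\ge\Phi(y)\}$. Then $g$ is non-decreasing, $g(Y)$ has the distribution of $L$, and $P_r(L\le g(y))\ge\Phi(y)$. Applying (A) to the set $\{L\le g(y)\}$ gives $P_r(L\le g(y)+\mu s)\ge\Phi(y+s)$. Therefore $g(y+s)\le g(y)+\mu s$. As $g$ is continuous and monotone, $g(0)$ is the only median of $g(Y)$.
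\end{proof}

It remains to locate the median. Result (B) does not apply to $L$, which is a difference of convex functions. We apply it to a convex majorant of $L$ whose mean is still small enough.

\begin{lemma}\label{lem:median}
For the Gaussian mechanism, the median $\beta$ of $L$ under $P_r$ satisfies $|\beta|\le\mu^2/2$.
\end{lemma}

\begin{proof}
Use the coordinate $z=(t-f(r))/\sigma$, which is standard normal under $P_r$. Put $\theta(c)=(f(c)-f(r))/\sigma$, so that $\norm{\theta(c)}\le\mu$. Then $L=L_1-L_0$, where
\begin{equation}\label{eq:Lj}
L_j(z)\coloneqq\log\frac{dQ_j}{dP_r}(z)=\log\int\exp\Big(\langle z,\theta\rangle-\frac{\norm\theta^2}2\Big)\,d\pi_j.
\end{equation}
Each $L_j$ is $\mu$-Lipschitz, and it is convex by H\"older's inequality. Let $\bar\theta=\int\theta\,d\pi_0$ and $v=\int\norm\theta^2d\pi_0\le\mu^2$. Jensen's inequality gives $L_0(z)\ge\langle z,\bar\theta\rangle-v/2$, and so
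\begin{equation}\label{eq:H}
L(z)\le H(z)\coloneqq L_1(z)-\langle z,\bar\theta\rangle+\frac v2.
\end{equation}
The function $H$ is convex and Lipschitz. By (B), we have $L(Z)\le\E H(Z)$ with probability at least $1/2$. Consequently,
\begin{equation}\label{eq:beta}
\beta\le\E H(Z)=\E L_1(Z)+\frac v2\le\log\E e^{L_1(Z)}+\frac v2=\frac v2\le\frac{\mu^2}2.
\end{equation}
Exchanging $E$ and $E^c$ replaces $L$ by $-L$, which gives $-\beta\le\mu^2/2$.
\end{proof}

\subsubsection*{The sharp limit}

The two lemmas show that no pair of mixtures is worse than the worst pair of datasets.

\begin{theorem}\label{thm:gauss}
Consider the Gaussian mechanism in any dimension, and let $\eps\ge\mu^2/2$. For all $\mathcal C$, $\pi$, $E$ and $r$,
\begin{equation}\label{eq:main}
\max\{P_r(U_\eps),P_r(V_\eps)\}\le\Phi\Big(\frac\mu2-\frac\eps\mu\Big)
\qquad\text{and}\qquad F(\eps)\le G_\mu(\eps).
\end{equation}
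For $\eps>\mu^2/2$, we have $F(\eps)=G_\mu(\eps)$ if and only if $f$ is almost surely equal to $f(r)$ under one of $\pi_0,\pi_1$, and almost surely equal to a single point at distance $\Delta$ from $f(r)$ under the other.
\end{theorem}

\begin{proof}
Let $g$ be as in Lemma~\ref{lem:quantile}. By Lemma~\ref{lem:median}, $\beta=g(0)$ satisfies $|\beta|\le\mu^2/2\le\eps$. If $g(y)>\eps$, then $y>0$ by monotonicity, and hence $\beta+\mu y\ge g(y)>\eps$. Likewise, $g(y)<-\eps$ implies $\beta+\mu y<-\eps$. Therefore
\begin{equation}\label{eq:tails}
P_r(U_\eps)\le\Phi\Big(\frac{\beta-\eps}\mu\Big),\qquad P_r(V_\eps)\le\Phi\Big(\frac{-\beta-\eps}\mu\Big).
\end{equation}
This gives the first inequality in \eqref{eq:main}. The sum of the right-hand sides is even in $\beta$. It is strictly increasing for $\beta>0$, since then $\phi((\eps-\beta)/\mu)>\phi((\eps+\beta)/\mu)$. At $\beta=\mu^2/2$ it equals $G_\mu(\eps)$, which proves the second inequality.

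Suppose that $\eps>\mu^2/2$ and $F(\eps)=G_\mu(\eps)$. Then $|\beta|=\mu^2/2$, and both inequalities in \eqref{eq:tails} are equalities. By symmetry, we may assume $\beta=\mu^2/2$. Equality in \eqref{eq:beta} forces $v=\mu^2$ and $L_1\equiv0$. Hence $Q_1=P_r$, and a comparison of characteristic functions shows that $\theta=0$ almost surely under $\pi_1$. Now \eqref{eq:H} gives
\[
P_r(U_\eps)\le\Prob\big(\norm{\bar\theta}\,Y>\eps-\mu^2/2\big),
\]
so equality in \eqref{eq:tails} requires $\norm{\bar\theta}=\mu$. Then $\int\norm{\theta-\bar\theta}^2d\pi_0=v-\norm{\bar\theta}^2=0$, which is the stated configuration. Conversely, in that configuration $L$ has distribution $\mathcal N(\pm\mu^2/2,\mu^2)$, and equality holds.
\end{proof}

\begin{corollary}\label{cor:gauss}
Let $\delta\le1/2$. A Gaussian mechanism satisfies $(\eps,\delta)$-probabilistic differential privacy if and only if
\[
P_r\left(\frac1{\rho+(1-\rho)e^{\eps}}\le\mathscr R\le\frac1{\rho+(1-\rho)e^{-\eps}}\right)\ge1-\delta
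\]
for all $x^-$, $\mathcal C$, $\pi$, $E$ and $r$.
\end{corollary}

\begin{proof}
Assume the privacy condition. If $f$ is constant on $\mathcal C$, then $\mathscr R\equiv1$. Otherwise, every positive value $s=\norm{f(c)-f(c')}/\sigma$ satisfies $G_s(\eps)\le\delta\le1/2$, and hence $s^2/2\le\eps$ by \eqref{eq:G}. The supremum $\mu$ of these values satisfies $\mu^2/2\le\eps$ and, by continuity, $G_\mu(\eps)\le\delta$. Theorem~\ref{thm:gauss} now applies.

For the converse, take a prior on two candidates $c,c'$ with $E=\{c\}$ and $r=c$. The set on which the bounds fail is then a bad region for this pair.
\end{proof}

The gain over \citet{source} can be as large as possible. Consider the histogram query, for which $f(c)=\Delta e_c/\sqrt2$ up to a translation, with orthonormal vectors $e_c$. Under $P_i$, the privacy loss against alternative $j$ is $\mu(Z_i-Z_j)/\sqrt2+\mu^2/2$. Its maximum over $j$ diverges almost surely as $N\to\infty$. The mass of the union of the bad regions therefore tends to one, while $F(\eps)\le\delta$ for every $N$.

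Theorem~\ref{thm:gauss} also cannot be deduced from Gaussian differential privacy \citep{dong}, or from any other guarantee that is preserved by post-processing. To see this, take the case of equality with $Q_1=P_r$, and merge all outputs with $L>\eps-h$ into one symbol. Since $Q_1(L>\eps)>e^\eps Q_0(L>\eps)$, this symbol has a Bayes factor above $e^\eps$ for small $h>0$. The failure probability of the merged output then exceeds $G_\mu(\eps)$.

The restriction on $\delta$ in Corollary~\ref{cor:gauss} is the weakest possible.

\begin{proposition}\label{prop:half}
For every $\delta\in(1/2,1)$, there are $\eps>0$ and a Gaussian mechanism satisfying $(\eps,\delta)$-probabilistic differential privacy such that $F(\eps)>\delta$ for some $\pi$, $E$ and $r$.
\end{proposition}

\begin{proof}
For each $\mu>0$, choose $\eps>0$ with $G_\mu(\eps)=\delta$, and put $y=\mu/2-\eps/\mu$. Then
\begin{equation}\label{eq:gap}
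0\le\delta-\Phi(y)\le\Phi(-\mu/2),
\end{equation}
so $y\to\Phi^{-1}(\delta)>0$ as $\mu\to\infty$. For large $\mu$, we thus have $h\coloneqq\mu-\sqrt{2\eps}\in(0,\mu)$. Take $k=1$, $\sigma=1$ and three candidates with $f(r)=0$, $f(i)=h$ and $f(j)=\mu$. The privacy condition holds because $G_s(\eps)$ increases with $s$.

Let $\pi$ be uniform on $\{i,j\}$ and $E=\{i\}$. Then $L(t)=(\mu-h)\big((\mu+h)/2-t\big)$. This exceeds $\eps=(\mu-h)^2/2$ exactly when $t<h$, so $F(\eps)\ge\Phi(h)$. Expanding $h^2$ gives
\[
h=y+\frac{h^2}{2\mu}\ge y+\frac{y^2}{2\mu}.
\]
Hence $\Phi(h)-\Phi(y)$ is at least a positive constant times $1/\mu$ for large $\mu$. This eventually exceeds $\Phi(-\mu/2)$, and \eqref{eq:gap} gives $\Phi(h)>\delta$.
\end{proof}

\subsubsection*{Other log-concave mechanisms}

Lemma~\ref{lem:median} uses the Gaussian form of the densities. For other log-concave mechanisms, we control the mean of $L$ in place of its median, which costs a second-order term.

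\begin{theorem}\label{thm:logconcave}
Suppose that the mechanism is $\mu$-log-concave and that $G\coloneqq G_\mu(\eps)\le1/3$. Then $F(\eps)\le G+4G^2$ for all $\pi$, $E$ and $r$.
\end{theorem}

\begin{proof}
By Corollary~4.3 of \citet{gopi}, the Kullback--Leibler divergences of a $\mu$-log-concave mechanism satisfy $\mathrm{KL}(P_r\|P_c)\le\mu^2/2$. By convexity, $\mathrm{KL}(P_r\|Q_j)\in[0,\mu^2/2]$. With $g$ as in Lemma~\ref{lem:quantile}, it follows that
\begin{equation}\label{eq:mean}
|\E g(Y)|=|\mathrm{KL}(P_r\|Q_0)-\mathrm{KL}(P_r\|Q_1)|\le\mu^2/2.
\end{equation}
Put $s_\pm=\eps/\mu\pm\mu/2$, so that $G=\Phi(-s_-)+\Phi(-s_+)$. From $\Phi(-s_-)\le1/3$, we get $s_->0$ and $s_-\phi(0)\ge1/6>\phi(0)^2$. The function
\[
\psi(y)\coloneqq\E(y-Y)_+=y+\phi(y)-y\Phi(-y)
\]
is continuous and strictly increasing, with $\psi(y)\ge y$ and $\psi(0)=\phi(0)<s_-$. Hence $\psi(y_0)=s_-$ for some $y_0\in(0,s_-]$.

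Write $P_r(U_\eps)=\Phi(-y_1)$ and $P_r(V_\eps)=\Phi(-y_2)$. By \eqref{eq:mean} and $\eps>\mu^2/2$, we have $y_1,y_2\in(-\infty,\infty]$. If $y_1$ is finite, then $g(y_1)=\eps$, and so $g(y)\ge\eps-\mu(y_1-y)_+$ for all $y$. Taking expectations and using \eqref{eq:mean} gives $\psi(y_1)\ge s_-$. Thus $y_1\ge y_0$, and symmetrically $y_2\ge y_0$. If both are finite, then $g(y_1)-g(-y_2)=2\eps$. In all cases, therefore,
\[
y_1+y_2\ge2\eps/\mu=s_-+s_+\ge y_0+s_+.
\]
Since $\Phi(-y)$ is convex and decreasing for $y\ge0$,
\begin{equation}\label{eq:convex}
F(\eps)\le\Phi(-y_0)+\Phi\big(-(y_1+y_2-y_0)\big)\le\Phi(-y_0)+\Phi(-s_+).
\end{equation}
Finally, let $p=\Phi(-y_0)\le1/2$. Then
\[
p-\Phi(-s_-)\le\phi(y_0)(s_--y_0)=\phi(y_0)\big(\phi(y_0)-y_0p\big)=p^2\big(1-\operatorname{Var}(Y\mid Y>y_0)\big)\le p^2.
\]
As $p^2\le p/2$, this gives $p\le2\Phi(-s_-)\le2G$, and in turn $p\le\Phi(-s_-)+4G^2$. Substitution into \eqref{eq:convex} completes the proof.
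\end{proof}

The case of equality in Theorem~\ref{thm:gauss} shows that the leading term $G$ cannot be decreased.

\section{The Failure Rate for a Fixed Prior}\label{sec:rate}

Theorem~\ref{thm:gauss} describes the worst prior. The simulations of \citet{source}, which cover $\delta\ge10^{-1.1}$, suggest that a diffuse prior gives much smaller failure probabilities. We confirm this for small $\delta$ with the usual Laplace method.

Consider the Gaussian mechanism in the inclusion setting. Fix $f$, $\pi$ and $\eps$, and let $\sigma\to\infty$, so that $\mu\to0$ and $\delta\coloneqq G_\mu(\eps)\to0$. Put $\xi(c)=(f(c)-f(i))/\Delta$, and assume that $\xi$ is not almost surely zero under $\pi_0$. Define
\[
\Lambda(w)\coloneqq\log\int e^{\langle w,\xi\rangle}d\pi_0,\qquad
D\coloneqq\min\{\norm w:|\Lambda(w)|\ge\eps\},\qquad
\kappa\coloneqq\frac{D^2}{\eps^2}.
\]
The function $\Lambda$ is smooth, convex and unbounded above, and $\Lambda(0)=0$. Thus $0<D<\infty$.

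\begin{proposition}\label{prop:rate}
If $\inf\Lambda\ne-\eps$, then $F(\eps)=\delta^{\kappa+o(1)}$ as $\delta\to0$.

Suppose also that $\mathcal C$ is finite, and let $\lambda=\max_c\norm{\xi(c)}$. The upper limit of \citet{source}, that is, the $P_i$-mass of the union of the smallest bad regions, equals $\delta^{1/\lambda^2+o(1)}$. Moreover, $\kappa>1/\lambda^2$ unless $\xi$ is almost surely constant under $\pi_0$.
\end{proposition}

\begin{proof}
Here $L=-L_0$ and $\theta=\mu\xi$, so \eqref{eq:Lj} gives $|L(z)+\Lambda(\mu z)|\le\mu^2/2$. Fix $h\in(0,D)$. The maximum of $|\Lambda|$ over the ball of radius $D-h$ is below $\eps$. For small $\mu$, we therefore have $F(\eps)\le\Prob(\norm{\mu Z}>D-h)$.

Let $w^*$ attain $D$, so that $|\Lambda(w^*)|=\eps$. If $\nabla\Lambda(w^*)=0$, then $w^*$ minimises $\Lambda$ and $\inf\Lambda=-\eps$, which is excluded. Hence $\{\norm w\le D+h\}$ contains a closed ball $B$ of positive radius on which $|\Lambda|>\eps$. For small $\mu$,
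\[
F(\eps)\ge\Prob(\mu Z\in B)\ge\operatorname{vol}(B)(2\pi\mu^2)^{-k/2}e^{-(D+h)^2/(2\mu^2)}.
\]
Since $h$ is arbitrary, the two estimates give $\mu^2\log F(\eps)\to-D^2/2$. By \eqref{eq:G}, $\mu^2\log\delta\to-\eps^2/2$, which proves the first claim.

The mass of the union lies between $G_{\lambda\mu}(\eps)$ and $NG_{\lambda\mu}(\eps)$, and $\mu^2\log G_{\lambda\mu}(\eps)\to-\eps^2/(2\lambda^2)$. This proves the second claim. Finally, $|\langle w^*,\xi\rangle|\le\lambda D$ gives $\eps=|\Lambda(w^*)|\le\lambda D$. Equality requires that $\xi=\lambda w^*/D$ almost surely or that $\xi=-\lambda w^*/D$ almost surely.
\end{proof}

For a non-degenerate prior, the earlier limit is thus too large by a power of $1/\delta$. As a continuous analogue of the simulated model, let the alternatives have attributes uniform on $[0,1]$, let the target have attribute $0$, and take $\Delta=\eps=1$. Then $\Lambda(w)=\log((e^w-1)/w)$, $D\approx1.75$ and $\kappa\approx3.07$.

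\section{Conclusion}\label{sec:conclusion}

For the Gaussian mechanism with $\delta\le1/2$, the parameter $\delta$ of probabilistic differential privacy is itself a sharp limit on the probability that the posterior-to-prior ratio bounds fail. For arbitrary mechanisms, the worst-case probability in the inclusion setting is $\min\{1,N\delta\}$, and any fixed widening of the bounds removes the dependence on $N$.

A data holder can use these results without knowing the population or the adversary's prior. For example, with $N=10^7$ and $\delta=10^{-6}$, the limit $N\delta$ is vacuous. Theorem~\ref{thm:general} gives a failure probability below $2.2\cdot10^{-5}$ at level $\eps+0.1$ for every mechanism, and Corollary~\ref{cor:gauss} gives $10^{-6}$ at level $\eps$ for the Gaussian mechanism.

Three restrictions should be kept in mind. First, the adversary knows all records but one, and we make no claim about priors that couple several unknown records. Second, the event $E$ is fixed before the release, so an adversary who selects it afterwards from a list incurs a union bound over that list. Third, Theorems~\ref{thm:gauss} and~\ref{thm:logconcave} concern the full output of the mechanism. If only a function of the output is published, Theorem~\ref{thm:general} still applies. It would be useful to know the sharp limit for adaptively composed or subsampled Gaussian mechanisms, and whether the condition $\delta\le1/2$ is needed in the inclusion setting, which Proposition~\ref{prop:half} does not cover.

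\end{document}
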